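\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title[Corrected Transfer Operators]{Corrected Transfer Operators and Optimal Finite-Sample Estimation and Change Detection for Noisy Expanding Interval Maps}
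\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ steps of a piecewise $C^{s+1}$ expanding interval map driven by Gaussian noise of size $\delta$. The map and the noise level are unknown, and $\delta$ may decrease polynomially with $n$. Under mixing and positivity assumptions, we prove that the minimax $L^1$ rate for estimating the invariant density is
\[
\min\bigl\{(n\delta)^{-1/2},\ (\delta^2/n)^{s/(2s+3)}\bigr\},
\]
and that the smallest detectable change in this density has order
\[
\min\bigl\{n^{-1/2}\delta^{-1/4},\ (\delta^2/n)^{2s/(4s+5)}\bigr\}.
\]
For the invariant density of the noiseless map, the optimal rates are the second entries of these minima, with no noise bias. The upper bounds hold with exponential confidence from any initial state, and they match the lower bounds without logarithmic factors. The estimator corrects the invariant density of a fitted map by a linear-response series whose terms are smoothed at decreasing bandwidths. We verify the assumptions, uniformly in the noise level, for all beta maps with $\beta>5/3$.
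\end{abstract}

\maketitle

\section{Introduction}

The invariant density of a noisy dynamical system describes its long-run statistics. A lasting change of regime can therefore be sought by estimating this density on a baseline stretch of data and again on a later window. The sensitivity of such a procedure depends on how accurately one finite trajectory determines the density.

Rajput \cite{R} recently studied this approach for noisy expanding interval maps. The observations are sorted into $N$ cells, the empirical transition matrix is mixed with the uniform matrix with weight $\rho$, and the stationary vector $\wh\pi_{n,\rho}$ is read as a step density $E_N\wh\pi_{n,\rho}$. Assuming that the binned process is a Markov chain, the main theorem of \cite{R} gives
\begin{equation}\label{eq:source}
\|E_N\wh\pi_{n,\rho}-h_\delta\|_{1}
\le \frac{N(1-\rho)}{\rho}\,\eps+\zeta_N(\rho)+C_A\Delta_N^\beta
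\end{equation}
outside an event of probability at most $C_0N^2\exp(-c_0n\pi_{\min,N}^2\eps^2)$. Here $h_\delta$ is the invariant density at noise level $\delta$, and the last two terms are the regularisation and partition errors. If the target is the density of the noiseless map, a further bias $\eta(\delta)$ appears, which does not decrease with $n$. Since the smallest cell mass $\pi_{\min,N}$ is at most $1/N$, a nontrivial radius in \eqref{eq:source} has order at least $N^2n^{-1/2}+N^{-1}\ge n^{-1/6}$ when $\rho\le1/2$ and $\beta\le 1$.

Better bounds are known for direct density estimators. Dedecker and Merlev\`ede \cite{DM} obtain the $L^1$ rate $n^{-1/3}$ for histograms of expanding maps, and the independent-sample rate $n^{-s/(2s+1)}$ for weakly dependent sequences with an $s$-smooth density. Kernel estimators for dynamical systems are analysed in \cite{HSFS,MD}, and noisy systems in \cite{BBG}. For a fixed noise law, convolution estimators reach $n^{-1/2}$ in nonparametric regression \cite{SW} and in certain time-series models \cite{Tr}. For testing, the independent-sample benchmark is Ingster's rate $n^{-2s/(4s+1)}$ \cite{IS}; goodness-of-fit tests for the stationary density of a Markov chain appear in \cite{DCL}. We know of no earlier result that determines the optimal error of estimation or detection as a function of both $n$ and $\delta$.

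We determine both for the model
\begin{equation}\label{eq:model}
X_{t+1}=F(X_t)+\delta\xi_t \pmod 1,\qquad \xi_t\ \text{independent }\mathcal N(0,1),
\end{equation}
where $F$ is expanding and piecewise $C^{s+1}$. This model includes the noisy beta maps used in \cite{R}. The optimal rates, in $L^1$, are as follows.
\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Density & Estimation rate $r_n$ & Detection rate $\gamma_n$\\
\hline
noisy & $\min\{(n\delta)^{-1/2},(\delta^2/n)^{\frac{s}{2s+3}}\}$ & $\min\{n^{-1/2}\delta^{-1/4},(\delta^2/n)^{\frac{2s}{4s+5}}\}$\\
noiseless & $(\delta^2/n)^{\frac{s}{2s+3}}$ & $(\delta^2/n)^{\frac{2s}{4s+5}}$\\
\hline
\end{tabular}
\end{center}
They hold uniformly for $n^{-\nu}\le\delta\le1$, for any fixed $\nu<s+1$. The lower bound for detection requires $\nu<s+3/4$.

For the noisy density, $r_n\le n^{-s/(2s+1)}$, with equality only at $\delta=n^{-1/(2s+1)}$. Likewise $\gamma_n\le n^{-2s/(4s+1)}$, with equality only at $\delta=n^{-2/(4s+1)}$. Thus each classical rate occurs at a single noise scale, and both more noise and less noise make the problem easier. This holds even though, for discontinuous maps, the invariant densities are in general only of bounded variation uniformly in $\delta$.

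The paper makes four contributions.
\begin{enumerate}
\item We replace the radius in \eqref{eq:source} by $Cr_n$ and remove the noise bias (Theorem~\ref{thm:main}). This requires a different estimator. Our hypotheses concern the map, and no binned process is assumed to be Markov.
\item We construct a score that detects changes of order $\gamma_n$, which is below the estimation error when $\delta\to0$ (Theorems~\ref{thm:false} and~\ref{thm:detect}). The null hypothesis allows different maps with the same invariant density.
\item We prove matching lower bounds (Theorems~\ref{thm:lowest} and~\ref{thm:lowdet}).
\item We verify the hypotheses for beta maps with $\beta>5/3$, including the values $1.7$ and $2$ used in \cite{R} (Proposition~\ref{prop:beta}).
\end{enumerate}

Several tools are borrowed. Correcting a plug-in estimator by residuals is the classical one-step method, and the first term of our correction has a counterpart in \cite[Section~4]{SW}. The series we use is the linear-response formula; see \cite{BS}. The exponent $s/(2s+3)$ is Stone's exponent for the derivative of a regression function \cite{St}. Quadratic test statistics and the mixture lower bound follow Ingster \cite{IS}, and confidence is boosted by the median device of \cite{NY,HS}. What we add is an expansion that is uniform in $\delta$ and tolerates discontinuities, a bandwidth schedule that avoids logarithmic losses, and a score suited to a bias that is small only in $L^1$.

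Section~\ref{sec:setting} fixes notation. Sections~\ref{sec:est} and~\ref{sec:det} prove the upper bounds, and Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:op} interprets the construction, Section~\ref{sec:alg} summarises the procedure, Section~\ref{sec:beta} treats beta maps, and Section~\ref{sec:end} concludes.

\section{Statistical and Operator-Theoretic Setting}\label{sec:setting}

\subsection{Transfer operators}

We identify $[0,1)$ with the circle. Let $V(f)$ be the total variation of $f$ on the circle and let $\|f\|_{BV}=\|f\|_1+V(f)$. Then $\|f\|_\infty\le\|f\|_{BV}$, and $\|f\|_\infty\le V(f)$ if $\int f=0$.

For a piecewise monotone $F:[0,1)\to\mathbb R$, set
\[
P_Ff(y)=\sum_{x:\,F(x)\equiv y\ (\mathrm{mod}\ 1)}\frac{f(x)}{|F'(x)|}.
\]
For $\lambda>0$ let $q_\lambda$ be the density of $\lambda\xi_0$ modulo one, and let $Q_\lambda f=q_\lambda*f$. Let $Q_0$ be the identity. The transfer operator at noise level $\lambda$ is
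\[
\cL_{F,\lambda}=Q_\lambda P_F .
\]
It is positive, preserves integrals and contracts $L^1$. Since $\|f(\cdot-z)-f\|_1\le|z|V(f)$, we have
\begin{equation}\label{eq:Q}
\|(Q_\lambda-Q_{\lambda'})f\|_1\le|\lambda-\lambda'|\,V(f).
\end{equation}
We write $e(x)=e^{2\pi ix}$ and $\chi_\lambda=\E\, e(\lambda\xi_0)=e^{-2\pi^2\lambda^2}$.

\subsection{Segments and blocks}

In \eqref{eq:model}, the initial state is independent of the noise and has an arbitrary law. A \emph{segment} consists of $n$ consecutive transitions $(X_t,X_{t+1})$ governed by one pair $(F,\delta)$. Put
\[
K=\lceil\log^2n\rceil,\qquad m=\lfloor n/7\rfloor .
\]
In each segment we mark six \emph{blocks} of $m$ consecutive transitions, each preceded by $K$ unused transitions.

\subsection{Scales}

Fix $s\ge1$ and $0<\nu<s+1$, and let $n^{-\nu}\le\delta\le1$. The target is the invariant density at noise level $\tau$, where $\tau=\delta$ or $\tau=0$. Define
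\begin{gather*}
\sigma=\frac{\delta}{\sqrt n},\qquad b_e=\sigma^{2/(2s+3)},\qquad b_d=\sigma^{4/(4s+5)},\\
r_n=\sigma\max(b_e,\tau)^{-3/2},\qquad \gamma_n=\sigma\max(b_d,\tau)^{-5/4}.
\end{gather*}
The bandwidths $b_e$ and $b_d$ serve for estimation and detection. They satisfy $b_e^s=\sigma b_e^{-3/2}$ and $b_d^s=\sigma b_d^{-5/4}$, so $r_n$ and $\gamma_n$ are the rates in the table. From now on $\eps=b_e^{s+1}$. With $\mu=(2\nu+1)/(2s+3)<1$, we have
\begin{equation}\label{eq:scales}
n^{-\mu}\le b_e\le n^{-1/(2s+3)},\qquad b_e^{10/9}\le b_d\le b_e,\qquad
\eps=\sigma b_e^{-1/2}=\frac{\delta}{\sqrt{nb_e}} .
\end{equation}
In particular, $b_e$ and $\eps/\delta$ are bounded by negative powers of $n$, so they absorb any fixed power of $K$.

\section{Finite-Sample Estimation of the Invariant Density}\label{sec:est}

\subsection{Assumptions}

Fix a partition of $[0,1)$ into finitely many intervals, called branches, and constants $L>1$, $A\ge1$, $\theta\in(0,1)$ and $\kappa>0$. Fix also a closed set $\cD\subset[0,1]$ of admissible noise levels. The choice $\cD=[0,1]$ describes an unknown noise level, and $\cD=\{\delta,\tau\}$ describes a known one.

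\begin{assumption}[Smooth branches]\label{a:smooth}
On each branch, $|F'|>1$, the derivatives of $F$ of orders $1,\dots,\lceil s\rceil$ are bounded by $L$, and the last of them is H\"older with exponent $s+1-\lceil s\rceil$ and constant $L$.
\end{assumption}

\begin{assumption}[Mixing]\label{a:mix}
For all $\lambda\in\cD$, $k\ge0$ and $f\in BV$ with $\int f=0$,
\[
V(\cL_{F,\lambda}^kf)\le A\theta^kV(f).
\]
\end{assumption}

This is the uniform spectral gap familiar from the theory of stochastic stability \cite{BY,KL}. Assumption~\ref{a:smooth} bounds $V(\cL_{F,\lambda}1)$. Summing $\cL_{F,\lambda}^j(\cL_{F,\lambda}1-1)$ therefore shows that $\cL_{F,\lambda}^k1$ stays bounded in $BV$ and converges to an invariant density $h_{F,\lambda}$. This density is unique because $BV$ is dense in $L^1$.

\begin{assumption}[Positive density]\label{a:pos}
For all $\lambda\in\cD\setminus\{0\}$, we have $h_{F,\lambda}\ge\kappa$.
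\end{assumption}

Let $\cF$ be the class of maps satisfying these three assumptions. Throughout,
\[
F\in\cF,\qquad \delta\in\cD_n:=\cD\cap[n^{-\nu},1],\qquad \tau\in\{0,\delta\}\cap\cD,\qquad n\ge n_* .
\]
The integer $n_*$ and all constants $c,C>0$ depend only on the branches and on $s,\nu,L,A,\theta,\kappa$.

\begin{lemma}\label{lem:mix}
Let $\lambda\in\cD$ and $\cL=\cL_{F,\lambda}$. Then $\|h_{F,\lambda}\|_{BV}\le C$, and the powers $\cL^k$ have norm at most $C$ on $L^2$ and on $L^\infty$. If $\int f=0$, then
\begin{equation}\label{eq:interp}
\|\cL^kf\|_2^2\le A\theta^k\|f\|_1V(f).
\end{equation}
The $k$-step transition density of \eqref{eq:model} differs from $h_{F,\delta}$ by at most $C\theta^k/\delta$ in the supremum norm. For $k\ge K$, its ratio to $h_{F,\delta}$ is within $n^{-2}$ of one.
\end{lemma}

\begin{proof}
The bound on $\|\cL^k1\|_{BV}$ gives the first claim and, by positivity, the bound on $L^\infty$. Interpolation with $L^1$ gives the bound on $L^2$. For \eqref{eq:interp}, use $\|\cL^kf\|_2^2\le\|\cL^kf\|_1\|\cL^kf\|_\infty$. The transition density from $x$ is $\cL_{F,\delta}^{k-1}[q_\delta(\cdot-F(x))]$, and $V(q_\delta)\le1/\delta$. The last claims follow from Assumptions~\ref{a:mix} and~\ref{a:pos}, since $\theta^K$ decays faster than any power of $n$.
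\end{proof}

We call the model in which all blocks are independent and stationary the \emph{product model}. By Lemma~\ref{lem:mix} and the Markov property, an event $E$ determined by $j$ blocks of non-overlapping segments satisfies
\begin{equation}\label{eq:product}
\PP(E)\le(1+n^{-2})^j\,\PP_{\rm product}(E).
\end{equation}
This remains true when different segments are governed by different maps in $\cF$.

\subsection{Concentration of a pilot fit}

The following procedure uses two blocks and an integer $N$. Cut each branch into $N$ equal cells $I$. On the first block, choose $G\in\cF$ and $\chi\in[\chi_1,1]$ minimising
\[
D(G,\chi)=\max_I\ \frac Nm\Bigl|\sum_t\one_I(X_t)\bigl(e(X_{t+1})-\chi\, e(G(X_t))\bigr)\Bigr|
\]
to within $N^{-s-1}$. Taking the first suitable pair in a fixed countable dense set makes this choice measurable. On the second block, compute
\[
\wh\chi=\frac1m\sum_t\cos2\pi(X_{t+1}-G(X_t)).
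\]
Return $G$ and the smallest $\wh\delta\in\cD_n$ minimising $|\chi_{\wh\delta}-\wh\chi|$.

We run the procedure on blocks 1 and 2 with $N=\lceil n^\mu\rceil$. We then run it on blocks 3 and 4 with $N=\lceil1/b_e\rceil$, where $b_e$ is evaluated at the noise level returned by the first run. The second output $(G,\wh\delta)$ is the \emph{pilot}. Adding an integer to $G$ on a branch changes none of our statistics, so we may normalise these integers freely.

\begin{lemma}\label{lem:pilot}
In the product model, with probability at least $0.999$, the integers can be chosen so that $v=F-G$ satisfies
\begin{equation}\label{eq:good}
\|v\|_\infty\le CK\eps,\qquad \|v'\|_\infty\le CKb_e^s,\qquad
|\wh\delta-\delta|\le C\Bigl(\sigma+\frac{K^2\eps^2}{\delta}\Bigr)\le\eps .
\end{equation}
\end{lemma}

\begin{proof}
Consider one run with a fixed $N$ such that $1/(2b_e)\le N\le\lceil n^\mu\rceil$. Put $a=K\sigma\sqrt N$. Then $N^{-s-1}\le Ca$ and $a\le\delta n^{-c}$.

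Split the first block into $K$ arithmetic progressions of step $K$. Along each progression, the conditional probability of visiting a given cell lies between $c/N$ and $C/N$, by Lemma~\ref{lem:mix}. Since $m/(NK)\ge n^c$, Chernoff's bound shows that, with probability $1-o(1)$, every cell $I$ has a visit count $C_I\in[cm/N,Cm/N]$.

Given the past, the real and imaginary parts of $e(X_{t+1})-\chi_\delta e(F(X_t))$ are centred $2\pi\delta$-Lipschitz functions of $\xi_t$. Hence, if $S_I$ is the sum of either part over the visits to $I$,
\[
\E\exp(zS_I-2\pi^2z^2\delta^2C_I)\le1\qquad(z\in\mathbb R).
\]
It follows that $\PP(|S_I|>K\delta\sqrt{m/N},\ C_I\le Cm/N)\le2e^{-cK^2}$. A union bound gives $D(F,\chi_\delta)\le Ca$ with probability $1-o(1)$.

Work on these events, and let $\varphi$ be the real or imaginary part of $\chi_\delta e(F)-\chi e(G)$. By near-minimality, the average of $\varphi(X_t)$ over the visits to any cell is $O(a)$. By continuity, each cell contains a point where $|\varphi|\le Ca$. Given $x$, choose $\lceil s\rceil+1$ such points in pairwise nonadjacent cells of its branch, all within $C/N$ of $x$. At these points, the Taylor polynomial of $\varphi$ at $x$ of degree $\lceil s\rceil$ is $O(a+N^{-s-1})$. The points are $c/N$ apart, so Lagrange interpolation gives $|\varphi(x)|\le Ca$.

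Taking moduli shows that $|\chi-\chi_\delta|\le Ca$, and then $|e(F)-e(G)|\le Ca$. By continuity, $F-G$ is within $Ca$ of one integer on each branch. We may thus assume $\|v\|_\infty\le Ca$.

On the second block, $\cos2\pi(v(X_t)+\delta\xi_t)$ has conditional mean $\chi_\delta+O(a^2)$ and conditional variance at most $C(a+\delta)^4\le C\delta^4$. By orthogonality of martingale differences and Chebyshev's inequality,
\[
|\wh\chi-\chi_\delta|\le C(a^2+\delta^2/\sqrt n)
\]
except with probability $10^{-4}$. Since $\delta\in\cD_n$,
\[
\delta|\wh\delta-\delta|\le|\wh\delta^2-\delta^2|\le C|\chi_{\wh\delta}-\chi_\delta|\le2C|\wh\chi-\chi_\delta| .
\]
Thus $|\wh\delta-\delta|\le C(\sigma+a^2/\delta)=o(\delta)$.

If the first run succeeds, the second therefore has an admissible $N$ with $N\le2/b_e$, so $a\le CK\eps$. This proves the first and third bounds; the final inequality follows from \eqref{eq:scales}. The second bound follows from the interpolation inequality $\|v'\|_\infty\le C(\|v\|_\infty/b_e+b_e^s)$ on each branch.
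\end{proof}

\subsection{Perturbation of the transfer operator}

Fix a smooth kernel $\phi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $\phi_b=b^{-1}\phi(\cdot/b)$, periodised when used on the circle. The symbol $\partial$ denotes the distributional derivative.

\begin{proposition}\label{prop:pert}
Let $F,G$ satisfy Assumption~\ref{a:smooth}, let $v=F-G$, and let $\|f\|_{BV}\le1$. Put $f_1=P_G(fv'/G')$. For $\lambda>0$ and $0<b\le1$:
\begin{enumerate}
\item[(a)] $\|(P_F-P_G)f+f_1\|_1\le C(\|v\|_\infty+\|v'\|_\infty^2)$;
\item[(b)] $\partial P_G(fv)-f_1$ is a measure of total variation norm at most $C\|v\|_\infty$;
\item[(c)] $\|Q_\lambda(P_F-P_G)f+q_\lambda'*P_G(fv)\|_1\le\|v\|_\infty^2/\lambda^2$;
\item[(d)] $f_1-\phi_b*f_1=g_\infty+g_1$, where $\|g_\infty\|_\infty\le Cb^s$ and $\|g_1\|_1\le Cb\|v'\|_\infty$.
\end{enumerate}
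\end{proposition}

\begin{proof}
It suffices to treat the contribution of one branch $J$. The functions $f\one_J/F'$ and $f\one_J/G'$ have variation at most $C$ on $\mathbb R$. Let $\varphi$ be smooth and periodic with $|\varphi|\le1$.

For (a), put $\Psi(x)=\int_{G(x)}^{F(x)}\varphi$. Then $|\Psi|\le\|v\|_\infty$ and
\[
\varphi(F)-\varphi(G)+\varphi(G)\,v'/F'=\Psi'/F' .
\]
Multiply by $f$ and integrate over $J$. After integration by parts, the right side is at most $C\|v\|_\infty$ in modulus. Replacing $v'/F'$ by $v'/G'$ on the left costs at most $\|v'\|_\infty^2$.

For (b), the pairing of the stated distribution with $\varphi$ is $-\int_J(f/G')\,(v\varphi(G))'$. Integration by parts bounds this by $C\|v\|_\infty$.

For (c), Taylor's formula gives
\[
\|q_\lambda(\cdot-F(x))-q_\lambda(\cdot-G(x))+v(x)q_\lambda'(\cdot-G(x))\|_1\le\tfrac12v(x)^2\|q_\lambda''\|_1\le v(x)^2/\lambda^2 .
\]
Integrate against $|f|$.

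For (d), the contribution of $J$ to $f_1$ is the periodisation of $UW$, where
\[
U=\frac{f}{G'|G'|}\circ G^{-1},\qquad W=v'\circ G^{-1}
\]
on $G(J)$, and both functions vanish elsewhere on $\mathbb R$. The variation of $U$ is at most $C$, and $W$ has H\"older norm of order $s$ at most $C$ on $G(J)$. Write
\[
(UW-\phi_b*(UW))(y)=U(y)(W-\phi_b*W)(y)+\int\phi_b(z)\bigl(U(y)-U(y-z)\bigr)W(y-z)\,dz .
\]
The integral has $L^1$ norm at most $Cb\|v'\|_\infty$. The first term on the right vanishes outside $G(J)$. It is $O(\|v'\|_\infty)$ within distance $b$ of the endpoints, and it is $O(b^s)$ elsewhere by the moment conditions. Since $|G(J)|\le L$, periodisation changes these bounds only by a constant factor.
\end{proof}

\subsection{The corrected invariant density}

Set $\wh\tau=\wh\delta$ if $\tau=\delta$, and $\wh\tau=0$ if $\tau=0$. Let $b$ be either $b_e$ or $b_d$, evaluated at $\wh\delta$. Define
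\[
\ell=\max(b,\wh\tau),\qquad \cL=\cL_{G,\wh\tau},\qquad w=\frac{h_{G,\wh\tau}}{h_{G,\wh\delta}},\qquad
\zeta_t=\frac{\sin2\pi(X_{t+1}-G(X_t))}{2\pi\chi_{\wh\delta}} .
\]
The weight satisfies $0\le w\le C$, and it equals one for the noisy target. For $k\ge0$ let
\[
p_k=\begin{cases}q_{\wh\tau},&\wh\tau\ge b,\\ Q_{\wh\tau}\phi_{b/(k+1)^2},&\wh\tau<b.\end{cases}
\]
In both cases,
\begin{equation}\label{eq:pk}
\|p_k^{(j)}\|_1\le C(k+1)^{2j}\ell^{-j},\qquad j=1,2,3 .
\end{equation}
The \emph{corrected invariant density} computed from block 5 or block 6 is
\begin{equation}\label{eq:est}
\wh h=h_{G,\wh\tau}-\frac1m\sum_t w(X_t)\,\zeta_t\sum_{k=0}^{K-1}\cL^k\bigl[p_k'(\cdot-G(X_t))\bigr].
\end{equation}

In the next two lemmas we work in the product model and condition on a pilot satisfying \eqref{eq:good}. Then $\wh\delta/\delta=1+o(1)$ and $b_d/2\le b\le2b_e$. The conditional mean of $\zeta_t$ given the past is $u(X_t)$, where
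\[
u=\frac{\chi_\delta}{\chi_{\wh\delta}}\,\frac{\sin2\pi v}{2\pi}.
\]
Consequently the mean of $\wh h$ is
\begin{equation}\label{eq:mean}
\bar h=h_{G,\wh\tau}-\sum_{k<K}\cL^k\bigl[p_k'*P_G(wuh_{F,\delta})\bigr].
\end{equation}

\begin{lemma}[Bias]\label{lem:bias}
We have $\bar h-h_{F,\tau}=B_\infty+B_1$, where
\[
\|B_\infty\|_\infty\le Cb^s\one_{\{\wh\tau<b\}},\qquad \|B_1\|_1\le C\sigma\ell^{-5/8}.
\]
\end{lemma}

\begin{proof}
Write $h=h_{F,\tau}$. Then $h-\cL h=g_0+g$, where
\[
g_0=(Q_\tau-Q_{\wh\tau})P_Fh,\qquad g=Q_{\wh\tau}(P_F-P_G)h .
\]
Telescoping gives
\begin{equation}\label{eq:tel}
h-h_{G,\wh\tau}=\sum_{k<K}\cL^k(g_0+g)+\cL^K(h-h_{G,\wh\tau}).
\end{equation}
The last term has $L^1$ norm at most $C\theta^K\le\sigma$. We compare \eqref{eq:mean} with \eqref{eq:tel} in three steps.

\emph{Step 1: the weights.}
By \eqref{eq:Q}, \eqref{eq:good} and Proposition~\ref{prop:pert}(a), $\|g_0+g\|_1\le CKb_e^s$. Thus \eqref{eq:tel} gives $\|h-h_{G,\wh\tau}\|_1\le CK^2b_e^s$. The same argument applies to $h_{F,\delta}-h_{G,\wh\delta}$. Now
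\[
wh_{F,\delta}-h=w(h_{F,\delta}-h_{G,\wh\delta})+(h_{G,\wh\tau}-h),\qquad
|u-v|\le C|v|(|\wh\delta-\delta|+v^2).
\]
Therefore $\|wuh_{F,\delta}-vh\|_1\le CK^3\eps b_e^s\le CK^3\sigma b_e^{1/2}$. By \eqref{eq:pk}, replacing $wuh_{F,\delta}$ by $vh$ in \eqref{eq:mean} costs at most
\[
CK^6\sigma b_e^{1/2}\ell^{-1}\le CK^6b_e^{1/12}\sigma\ell^{-5/8}\le\sigma\ell^{-5/8}
\]
in $L^1$. Here we used $\ell\ge b_e^{10/9}/2$.

\emph{Step 2: the linearisation.}
Put $\varrho=\eps$ if $\wh\tau<b$, and $\varrho=\min(\eps,\eps^2/\ell^2)$ otherwise. We claim that
\begin{equation}\label{eq:varrho}
\varrho\le Cb_e^{1/8}\sigma\ell^{-5/8}.
\end{equation}
In the first case this follows from $\eps=\sigma b_e^{-1/2}$ and $\ell\le2b_e$. In the second case it follows from $\varrho\le\eps^{21/16}\ell^{-5/8}$ and $\eps^{5/16}\le b_e^{5/8}$.

Consider $g+p_k'*P_G(vh)$. If $\wh\tau\ge b$, parts (a) and (b) of Proposition~\ref{prop:pert} bound its $L^1$ norm by $CK^2\eps$, and part (c) bounds it by $CK^2\eps^2/\ell^2$. If $\wh\tau<b$, parts (a) and (b) show that it equals
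\[
-Q_{\wh\tau}\bigl(f_1-\phi_{b/(k+1)^2}*f_1\bigr),\qquad f_1=P_G(hv'/G'),
\]
up to $CK^2\eps$ in $L^1$. By part (d), this is a function bounded by $Cb^s(k+1)^{-2s}$ plus a function of $L^1$ norm at most $CK\eps$.

Apply $\cL^k$ and sum over $k<K$. By Lemma~\ref{lem:mix} and $\sum_k(k+1)^{-2s}<\infty$, the bounded parts sum to $O(b^s)$ in $L^\infty$. They give $B_\infty$. The remaining parts total at most $CK^3\varrho\le\sigma\ell^{-5/8}$ in $L^1$.

\emph{Step 3: the noise level.}
The function $g_0$ vanishes unless $\tau=\delta$. In that case $\int g_0=0$, and
\[
\|g_0\|_1\le C|\wh\delta-\delta|,\qquad V(g_0)\le C\|q_\delta-q_{\wh\delta}\|_1\le C|\wh\delta-\delta|/\delta .
\]
Using either $L^1$ contraction or \eqref{eq:interp}, we obtain
\[
\sum_{k<K}\|\cL^kg_0\|_1\le C|\wh\delta-\delta|\min(K,\delta^{-1/2})\le C\sigma\ell^{-1/2}+CK^3\eps^2/\delta .
\]
The second inequality uses \eqref{eq:good}, together with $K\le b^{-1/2}$ and $\wh\delta\le2\delta$. Finally $\ell\le1$ and $\eps^2/\delta\le C\varrho$, so \eqref{eq:varrho} completes the proof.
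\end{proof}

\begin{lemma}[Sampling error]\label{lem:noise}
Let $Z=\bar h-\wh h$, and let $\Sigma$ be its covariance operator on $L^2$. Then
\[
\E\|Z\|_2^2\le C\sigma^2\ell^{-3},\qquad \|\Sigma\|_{HS}\le C\sigma^2\ell^{-5/2},\qquad \E V(Z)\le C\sigma\ell^{-5/2},
\]
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
For $f\in L^2$, let $\mathsf N(f)$ be $m^{-1}\sum_tw(X_t)\zeta_tf(G(X_t))$ minus its mean. We first show that
\begin{equation}\label{eq:white}
\E\,\mathsf N(f)^2\le C\sigma^2\|f\|_2^2 .
\end{equation}
Since $h_{F,\delta}$ and $P_G1$ are bounded, $\E f(G(X_t))^2\le C\|f\|_2^2$. The variables $\zeta_t-u(X_t)$ are martingale differences with conditional variance at most $C\delta^2$. Their contribution therefore satisfies \eqref{eq:white}.

It remains to consider the average of $H(X_t)$, where $H=wu\cdot f\circ G$. By Lemma~\ref{lem:mix}, covariances at lags at least $K$ are bounded by $n^{-2}\E H(X_t)^2$. The variance of the average is thus at most
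\[
(2K/m+n^{-2})\,\E H(X_t)^2\le CK^3\eps^2\|f\|_2^2/n\le\sigma^2\|f\|_2^2 .
\]
This proves \eqref{eq:white}.

Define $\cK_kf=\cL^k(p_k'*f)$ and $\cK=\sum_{k<K}\cK_k$. Then $\langle f,Z\rangle=\mathsf N(\cK^*f)$, so $0\le\Sigma\le C\sigma^2\cK\cK^*$. By Lemma~\ref{lem:mix} and \eqref{eq:pk},
\[
\|\cK_k\|_{HS}^2=\int\|\cL^k[p_k'(\cdot-z)]\|_2^2\,dz\le C\theta^k(k+1)^6\ell^{-3},\qquad
\|\cK_k\|_{\rm op}\le C(k+1)^2\ell^{-1}.
\]
The Schatten $4$-norm therefore satisfies
\[
\|\cK_k\|_{S_4}^4\le\|\cK_k\|_{\rm op}^2\|\cK_k\|_{HS}^2\le C\theta^k(k+1)^{10}\ell^{-5}.
\]
The triangle inequality gives $\|\cK\|_{HS}\le C\ell^{-3/2}$ and $\|\cK\|_{S_4}\le C\ell^{-5/4}$. The first two claims follow, since $\operatorname{tr}\Sigma\le C\sigma^2\|\cK\|_{HS}^2$ and $\|\Sigma\|_{HS}\le C\sigma^2\|\cK\|_{S_4}^2$.

Finally, $Z=\sum_{k<K}\cL^kZ_k$, where $Z_k(y)=\mathsf N(p_k'(y-\cdot))$ has integral zero. By \eqref{eq:white},
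\[
\E V(Z_k)\le C\sigma\|p_k''\|_2\le C\sigma(\|p_k''\|_1\|p_k'''\|_1)^{1/2}\le C\sigma(k+1)^5\ell^{-5/2}.
\]
Assumption~\ref{a:mix} and summation over $k$ give the third claim.
\end{proof}

\subsection{The finite-sample bound}

Given $Rn$ transitions, divide them into $R$ segments. On each segment compute \eqref{eq:est} from block 5, with bandwidth $b_e$ evaluated at that segment's $\wh\delta$. For each of the $R$ estimates, find the smallest closed $L^1$ ball centred at it that contains more than $R/2$ of the estimates. Let $\wh h_R$ be a centre with the smallest radius.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:smooth}--\ref{a:pos} hold. Let $n\ge n_*$, $R\ge1$ and $\delta\in\cD_n$. For every initial law, the estimator of the noisy density satisfies
\[
\PP\Bigl(\|\wh h_R-h_{F,\delta}\|_1>C\min\bigl\{(n\delta)^{-1/2},(\delta^2/n)^{s/(2s+3)}\bigr\}\Bigr)\le e^{-R}.
\]
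If $0\in\cD$, the estimator of the noiseless density satisfies
\[
\PP\Bigl(\|\wh h_R-h_{F,0}\|_1>C(\delta^2/n)^{s/(2s+3)}\Bigr)\le e^{-R}.
\]
\end{theorem}

\begin{proof}
Consider one segment in the product model. On the event \eqref{eq:good}, $\ell$ is within a factor two of $\max(b_e,\tau)$. If $\wh\tau<b$, then $\ell=b$ and $b^s\le C\sigma\ell^{-3/2}$. Lemmas~\ref{lem:pilot}, \ref{lem:bias} and~\ref{lem:noise}, with Chebyshev's inequality, give
\[
\|\wh h-h_{F,\tau}\|_1\le\|Z\|_2+\|B_\infty\|_\infty+\|B_1\|_1\le Cr_n
\]
with probability at least $0.99$.

The probability that this fails on at least $R/2$ segments is at most $2^R100^{-R/2}=5^{-R}$. By \eqref{eq:product}, the true probability is at most $(1+n^{-2})^{6R}5^{-R}\le e^{-R}$.

Outside this event, the ball attached to any accurate estimate has radius at most $2Cr_n$. The same is then true of the selected ball. That ball contains an accurate estimate, so $\|\wh h_R-h_{F,\tau}\|_1\le3Cr_n$.
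\end{proof}

\begin{remark}
The estimator integrates to one but may take negative values. Taking its positive part and renormalising gives a probability density and at most doubles the error.
\end{remark}

\section{Change Detection via Corrected Invariant Densities}\label{sec:det}

Suppose that a baseline of $R$ segments is governed by $(F_0,\delta)$. A later window of $R$ segments, starting at time $t$, is governed by $(F_t,\delta)$. Both maps belong to $\cF$. We test
\[
H_0:\ d=0,\qquad\text{where}\quad d=h_{F_t,\tau}-h_{F_0,\tau}.
\]
By Theorem~\ref{thm:main}, the $L^1$ distance between two estimates detects changes of order $r_n$. The following score reaches $\gamma_n$.

\subsection{The score}

Pair the $i$th baseline segment with the $i$th window segment. In each segment use the bandwidth $b_d$, evaluated at its own $\wh\delta$. For one pair, let $U$ be the window estimate minus the baseline estimate, both computed from block 5. Let $\widetilde U$ be the same difference computed from block 6.

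Using the baseline pilot, let $\Pi$ be the operator that averages over $\lceil\ell^{-5/4}\rceil$ equal cells, and let $\wh\gamma$ be $\gamma_n$ evaluated at $(\wh\delta,\wh\tau)$. Put
\begin{equation}\label{eq:T}
T=\|U-\Pi U\|_1+\sqrt{\max\{\langle\Pi U,\Pi\widetilde U\rangle,0\}} .
\end{equation}
The score $S_t$ is a median of the $R$ values of $T/\wh\gamma$.

\begin{lemma}\label{lem:score}
There is a constant $C_1$ such that, for one pair in the product model, with probability at least $0.99$,
\[
\tfrac12\gamma_n\le\wh\gamma\le2\gamma_n,\qquad
\bigl|T-\|d-\Pi d\|_1-\|\Pi d\|_2\bigr|\le C_1\gamma_n .
\]
\end{lemma}

\begin{proof}
With probability at least $0.998$, both pilots satisfy \eqref{eq:good}. Condition on them. The bounds on $\wh\gamma$ then hold, and both values of $\ell$ are within a factor two of $\max(b_d,\tau)$. In particular, $\sigma\ell^{-5/4}$ is comparable to $\gamma_n$.

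Write $U=\bar d-Z$ and $\widetilde U=\bar d-\widetilde Z$, where $Z$ and $\widetilde Z$ are centred, independent and identically distributed. Each is the difference of two independent errors from Lemma~\ref{lem:noise}, so it satisfies the bounds of that lemma.

We have $\|\Pi f\|_2\le C\ell^{-5/8}\|f\|_1$ for all $f$. Also $b^s\le C\gamma_n$ whenever $\wh\tau<b$. Lemma~\ref{lem:bias} therefore gives
\begin{equation}\label{eq:dbar}
\|\bar d-d\|_1+\|\Pi(\bar d-d)\|_2\le C\gamma_n .
\end{equation}
Let $a=\|\Pi\bar d\|_2$ and let $\Sigma$ be the covariance of $Z$. Lemma~\ref{lem:noise} gives
\begin{gather*}
\E\|Z-\Pi Z\|_1\le\ell^{5/4}\,\E V(Z)\le C\gamma_n,\\
\E\langle\Pi\bar d,Z\rangle^2\le a^2\|\Sigma\|_{HS}\le Ca^2\gamma_n^2,\\
\E\langle\Pi Z,\widetilde Z\rangle^2=\operatorname{tr}(\Pi\Sigma\Pi\Sigma)\le\|\Sigma\|_{HS}^2\le C\gamma_n^4 .
\end{gather*}
Put $y=\langle\Pi U,\Pi\widetilde U\rangle$. By Markov's inequality, with conditional probability at least $0.999$,
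\[
\|Z-\Pi Z\|_1\le C\gamma_n,\qquad |y-a^2|\le C(a\gamma_n+\gamma_n^2).
\]
The second inequality implies $|\sqrt{\max(y,0)}-a|\le C\gamma_n$. Indeed, this is immediate if $a\le\gamma_n$, and otherwise the left side is at most $|y-a^2|/a$. Combining these bounds with \eqref{eq:dbar} proves the lemma.
\end{proof}

\subsection{Control of false alarms}

\begin{theorem}\label{thm:false}
If $h_{F_t,\tau}=h_{F_0,\tau}$, then $\PP(S_t>2C_1)\le e^{-R}$.
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:main}, the conclusion of Lemma~\ref{lem:score} holds for more than half of the pairs, except with probability at most $(1+n^{-2})^{12R}5^{-R}\le e^{-R}$. Since $d=0$, each such pair has $T/\wh\gamma\le2C_1$.
\end{proof}

\begin{corollary}
Let $\mathcal T$ be a finite set of starting times of windows that follow the baseline and satisfy $H_0$. The windows may overlap one another. If $0<\alpha<1$ and $R\ge\log(|\mathcal T|/\alpha)$, then
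\[
\PP\bigl(\max_{t\in\mathcal T}S_t>2C_1\bigr)\le\alpha .
\]
\end{corollary}

\begin{proof}
Sum the bound of Theorem~\ref{thm:false} over $\mathcal T$.
\end{proof}

\subsection{Detection of a change}

\begin{theorem}\label{thm:detect}
If $\|h_{F_t,\tau}-h_{F_0,\tau}\|_1\ge6C_1\gamma_n$, then $\PP(S_t>2C_1)\ge1-e^{-R}$.
\end{theorem}

\begin{proof}
We have $\|d-\Pi d\|_1+\|\Pi d\|_2\ge\|d\|_1$. A pair satisfying the conclusion of Lemma~\ref{lem:score} therefore has $T/\wh\gamma\ge5C_1/2$. With probability at least $1-e^{-R}$, more than half of the pairs do so.
\end{proof}

\section{Minimax Lower Bounds}\label{sec:low}

In this section we assume $L>2$, $\theta>1/2$ and $\kappa<1$. These conditions ensure that $\cF$ contains small smooth perturbations of the doubling map.

\subsection{A family of maps}

Let $\psi(x)=\sin^{2j}(\pi x)\one_{[0,1]}(x)$, where $j$ is a fixed integer with $2j\ge s+3$. Put $c_1=\min\{1,\|\psi'\|_1/(2\|\psi''\|_1)\}$. Given $0<\ell\le1$ with $\ell\ge\tau$, let
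\[
M=\max\{1,\lfloor c_1/\ell\rfloor\},\qquad\text{so that}\quad c_1/(2\ell)\le M\le1/\ell .
\]
For $a>0$ and $\omega\in[-2,2]^M$, define
\[
W_\omega(y)=a\sum_{i=0}^{M-1}\omega_i\psi(My-i),\qquad v_\omega(x)=W_\omega(2x),\qquad F_\omega(x)=2x+v_\omega(x),
\]
where $W_\omega$ is extended periodically. Write $\cL_0=\cL_{F_0,\tau}$, with $F_0(x)=2x$.

\begin{lemma}\label{lem:family}
Suppose $aM^{s+1}\le\eta$, where $\eta$ is sufficiently small. Then $F_\omega\in\cF$, and for every $\lambda\in[0,1]$,
\begin{gather}
\|h_{F_\omega,\lambda}-1\|_{BV}\le CaM^2\le C\eta,\qquad \|h_{F_\omega,\lambda}-1\|_1\le CaM^{3/2},\label{eq:f1}\\
\|(I-\cL_0)h_{F_\omega,\tau}+Q_\tau W_\omega'\|_1\le C\eta aM,\label{eq:f2}\\
\|Q_\tau W_\omega'\|_1\ge c_2a\textstyle\sum_i|\omega_i| .\label{eq:f3}
\end{gather}
The constants $C$ and $c_2>0$ do not depend on $\eta$.
\end{lemma}

\begin{proof}
The H\"older norm of $v_\omega$ of order $s+1$ is at most $C\eta$, which gives Assumption~\ref{a:smooth}. Since $F_\omega$ is a smooth covering of the circle,
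\[
V(\cL_{F_\omega,\lambda}f)\le V(f/F_\omega')\le(\tfrac12+C\eta)V(f)+CaM^2\|f\|_1 .
\]
For $\int f=0$ we have $\|f\|_1\le V(f)$, which gives Assumption~\ref{a:mix}. Taking $f=h_{F_\omega,\lambda}$ gives the first bound in \eqref{eq:f1}, and hence Assumption~\ref{a:pos}.

Let $g=\cL_{F_\omega,\lambda}1-1$. The map $F_\omega$ is the doubling map followed by the circle diffeomorphism $\mathrm{id}+W_\omega$. Thus $P_{F_\omega}1=(1+W_\omega')^{-1}\circ(\mathrm{id}+W_\omega)^{-1}$, and
\[
\|g\|_1\le CaM,\qquad V(g)\le CaM^2,\qquad \|g+Q_\lambda W_\omega'\|_1\le Ca^2M^2 .
\]
Since $h_{F_\omega,\lambda}-1=\sum_k\cL_{F_\omega,\lambda}^kg$, inequality \eqref{eq:interp} gives the second bound in \eqref{eq:f1}.

For $\lambda=\tau$ and $h=h_{F_\omega,\tau}$, we have
\[
(I-\cL_0)h=g+Q_\tau(P_{F_\omega}-P_{F_0})(h-1).
\]
By Proposition~\ref{prop:pert}(a), the last term has $L^1$ norm at most $CaM\|h-1\|_{BV}$. This proves \eqref{eq:f2}.

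If $M=1$, then \eqref{eq:f3} holds because $\tau\le1$ and the first Fourier coefficient of $\psi$ is nonzero. If $M\ge2$, then $M\tau\le c_1$, and \eqref{eq:Q} gives
\[
\|Q_\tau W_\omega'\|_1\ge a\bigl(\|\psi'\|_1-M\tau\|\psi''\|_1\bigr)\sum_i|\omega_i|\ge\tfrac12a\|\psi'\|_1\sum_i|\omega_i| .\qedhere
\]
\end{proof}

\subsection{Estimation}

\begin{theorem}\label{thm:lowest}
Every estimator $\widetilde h$ based on $n$ transitions of the stationary chain satisfies
\[
\sup_{F\in\cF}\PP_F\bigl(\|\widetilde h-h_{F,\tau}\|_1\ge cr_n\bigr)\ge\tfrac13,
\]
even if $\delta$ is known.
\end{theorem}

\begin{proof}
We use Assouad's argument \cite{Ts}. Take $\ell=\max(b_e,\tau)$ and $a=\eta\sigma M^{1/2}$. Then $aM^{s+1}\le\eta$ and $aM\ge c\eta r_n$. Let $\omega$ be uniform on $\{-1,1\}^M$.

Suppose $\omega$ and $\omega'$ differ in one coordinate. By \eqref{eq:f1}, the Kullback--Leibler divergence of their initial laws is at most $C\eta^2$. Reduction modulo one cannot increase divergence, so the transitions contribute at most
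\[
Cn\delta^{-2}\|v_\omega-v_{\omega'}\|_2^2\le Ca^2/(\sigma^2M)=C\eta^2 .
\]
For small $\eta$, Pinsker's inequality puts the two path laws within $1/10$ in total variation. Any estimator $\wh\omega$ therefore makes at least $0.45M$ coordinate errors on average. It follows that it makes at least $M/10$ errors with probability greater than $1/3$.

Choose $\wh\omega\in\{-1,1\}^M$ to minimise $\|(I-\cL_0)\widetilde h+Q_\tau W_{\wh\omega}'\|_1$. By \eqref{eq:f2} and \eqref{eq:f3},
\[
c_2a\sum_i|\wh\omega_i-\omega_i|\le4\|\widetilde h-h_{F_\omega,\tau}\|_1+C\eta aM .
\]
When there are at least $M/10$ errors, the left side is at least $c_2aM/5$. Fixing $\eta$ small enough proves the theorem.
\end{proof}

\subsection{Detection}

\begin{theorem}\label{thm:lowdet}
Let $\nu<s+3/4$. Suppose that $\delta$ and the baseline map $F_0(x)=2x$ are known, and that the window consists of $n$ transitions of a stationary chain, independent of the baseline. Every test satisfies
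\[
\PP_{F_0}(\text{alarm})+\sup\bigl\{\PP_F(\text{no alarm}):F\in\cF,\ \|h_{F,\tau}-h_{F_0,\tau}\|_1\ge c\gamma_n\bigr\}\ge\tfrac12 .
\]
\end{theorem}

\begin{proof}
Take $\ell=\max(b_d,\tau)$ and $a=\eta\sigma M^{1/4}$, so that $aM^{s+1}\le\eta$. We have $h_{F_0,\tau}=1$. For $\omega\in\{-1,1\}^M$ and small $\eta$, \eqref{eq:f2} and \eqref{eq:f3} give
\[
\|h_{F_\omega,\tau}-1\|_1\ge\tfrac12(c_2-C\eta)aM\ge c\eta\gamma_n .
\]
It suffices to show that the uniform mixture of these alternatives is within $1/2$ of the null law in total variation. By \eqref{eq:f1}, we may take $X_0$ uniform under every alternative, at a cost of $C\eta$.

Reveal $X_0$ and the real numbers $Y_t=v_\omega(X_t)+\delta\xi_t$, $t<n$. They determine the path through $X_{t+1}=2X_t+Y_t\pmod 1$. Their likelihood ratio against $\omega=0$ is
\[
\Lambda_\omega=\exp\Bigl(\delta^{-2}\sum_{t<n}\bigl(Y_tv_\omega(X_t)-\tfrac12v_\omega(X_t)^2\bigr)\Bigr).
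\]
Put $f=v_\omega v_{\omega'}/\delta^2$. Then $\|f\|_\infty\le\eta^2\sqrt M/n$, and
\[
\E_0[\Lambda_\omega\Lambda_{\omega'}]=\E_{\omega+\omega'}\exp\sum_{t<n}f(X_t).
\]

Let $\mathsf P$ be the Markov operator of the chain with map $F_{\omega+\omega'}$, and let $\bar f$ be the stationary mean of $f$. By Lemma~\ref{lem:mix}, the function $g=\sum_{k\ge0}\mathsf P^k(f-\bar f)$ satisfies $\|g\|_\infty\le CK\|f\|_\infty$. The sum $\sum_{t<n}(f(X_t)-\bar f)$ equals $g(X_0)-g(X_n)$ plus a martingale with increments bounded by $2\|g\|_\infty$. Hoeffding's lemma gives
\[
\E_0[\Lambda_\omega\Lambda_{\omega'}]\le\exp\bigl(n\bar f+2\|g\|_\infty+2n\|g\|_\infty^2\bigr)=\exp(n\bar f+o(1)).
\]
Here $K^2M/n\to0$, because $M\le1/b_d\le n^{(4\nu+2)/(4s+5)}$ and $\nu<s+3/4$.

By \eqref{eq:f1}, $n|\bar f-\int f|\le C\eta^2aM^2\le C\eta^3$. Moreover,
\[
n\int f=\eta^2\|\psi\|_2^2M^{-1/2}\sum_i\omega_i\omega_i' .
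\]
Average over independent uniform $\omega,\omega'$ and use $\cosh z\le e^{z^2/2}$. The second moment of the mixture likelihood ratio is at most $\exp(\eta^4/2+C\eta^3+o(1))$. For small fixed $\eta$ and large $n$, this gives the required bound in total variation.
\end{proof}

\section{Operator-Theoretic Interpretation}\label{sec:op}

\subsection{The empirical transition matrix}

The estimator in \eqref{eq:source} is close to a histogram, which explains why we replace it. Let $\wh P$ be the empirical transition matrix of $n$ binned transitions. Let $\wh\mu$ be the vector of departure frequencies, and let $\wh\pi_\rho$ be the stationary vector of $(1-\rho)\wh P+\rho\one\one^\top/N$.

\begin{proposition}
Let $P$ be a stochastic matrix such that $\|x\|_1\le\Gamma\|x(I-P)\|_1$ for all row vectors $x$ with sum zero. If $\max_{i,j}|\wh P_{ij}-P_{ij}|\le1/(2N\Gamma)$, then
\[
\|\wh\pi_\rho-\wh\mu\|_1\le4\Gamma(\rho+1/n).
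\]
\end{proposition}

\begin{proof}
The vector $\wh\mu\wh P$ lists the arrival frequencies, so $\|\wh\mu(I-\wh P)\|_1\le2/n$. Also $\|\wh\pi_\rho(I-\wh P)\|_1\le2\rho$. For $x=\wh\pi_\rho-\wh\mu$, it follows that $\|x\|_1\le\Gamma(2\rho+2/n)+\frac12\|x\|_1$.
\end{proof}

A histogram does not use the fact that $X_{t+1}$ measures $F(X_t)$ with error of order $\delta$. The residuals in \eqref{eq:est} do use it, and this produces the factor $\delta$ in $\sigma$.

\subsection{The response series}

Formally, changing $G$ to $G+v$ changes the invariant density $h$ by
\[
-\sum_{k\ge0}\cL^k\,\partial Q_\tau P_G(vh).
\]
The derivative amplifies statistical noise of size $\sigma$ to $\sigma\ell^{-3/2}$ at resolution $\ell$. The operator $Q_\tau$ suppresses scales below $\tau$. The two regimes of $r_n$ correspond to whether the noise or the chosen bandwidth sets the resolution.

The series is not bounded on $L^1$. For the noiseless doubling map, $\sum_k\cL^k$ sends $\cos(2\pi2^jx)$ to $\sum_{i=0}^j\cos(2\pi2^ix)$, whose $L^1$ norm has order $\sqrt j$. Smoothing errors can therefore accumulate. Using the bandwidth $b/(k+1)^2$ in the $k$th term makes them summable. The resulting polynomial growth in variance is absorbed by the factor $\theta^k$ in \eqref{eq:interp}.

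\section{Algorithmic Summary}\label{sec:alg}

The inputs are the data, the class $\cF$, the set $\cD_n$, the choice of target, and $R$.
\begin{enumerate}
\item Divide the baseline and each window into $R$ segments with six blocks each.
\item Compute the pilot $(G,\wh\delta)$ of each segment from blocks 1--4.
\item To estimate the density, evaluate \eqref{eq:est} with bandwidth $b_e$ and select $\wh h_R$.
\item To test for a change, evaluate \eqref{eq:est} on blocks 5 and 6 with bandwidth $b_d$, and compute \eqref{eq:T} for each pair. Raise an alarm if $S_t>2C_1$.
\end{enumerate}
Step 2 is an optimisation over $\cF$, and we make no claim about its running time. We have not computed numerical values for $C_1$ or $n_*$.

\section{Validation of the Assumptions for Noisy Beta Maps}\label{sec:beta}

Beta maps with noninteger slope are discontinuous on the circle at a fixed point, and their slope may be less than two. We check the assumptions for them directly.

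\begin{proposition}\label{prop:beta}
Let $\beta>5/3$ and $s\ge1$. The map $F(x)=\beta x$ satisfies Assumptions~\ref{a:smooth}--\ref{a:pos} with one branch, with $\cD=[0,1]$, and with constants depending only on $\beta$.
\end{proposition}

\begin{proof}
Assumption~\ref{a:smooth} is immediate.

\emph{Mixing.}
Let $0<\lambda\le1$, $\cL=\cL_{F,\lambda}$ and $f_k=\cL^kf$, where $\int f=0$. Since $\cL f$ is smooth and $V(\cL f)\le CV(f)$, we may assume that $f$ is smooth on the circle. Put $g=q_\lambda-q_\lambda(\cdot-\beta)$. Integration by parts gives $f_{k+1}'=\beta^{-1}(\cL f_k'+f_k(0)g)$. Hence
\begin{equation}\label{eq:renew}
f_k'=\beta^{-k}\cL^kf'+\sum_{j=1}^k\beta^{-j}f_{k-j}(0)\,\cL^{j-1}g .
\end{equation}
Since $f_k(0)=\int_0^1(x-\frac12)f_k'(x)\,dx$, we obtain
\[
|f_k(0)|\le\tfrac12\beta^{-k}V(f)+\sum_{j=1}^k\beta^{-j}a_j|f_{k-j}(0)|,\qquad
a_j=\Bigl|\int_0^1(x-\tfrac12)\cL^{j-1}g\,dx\Bigr|\le1 .
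\]

We improve the bound on $a_1$. Let $H$ be the image under $Q_\lambda$ of the periodic function equal to $x-\frac12$ on $[0,1)$. By symmetry $H(0)=H(\frac12)=0$, so $a_1=|H(\beta)|\le\frac12$. The maximum principle for the heat equation on $(\frac12,1)$ gives $0\le H(y)\le y-\frac12$ there. Using this bound for $\beta<2$ and the previous one for $\beta\ge2$, we get $a_1\le\beta-\frac32$. Now
\[
\frac{\beta-3/2}{\beta}+\sum_{j\ge2}\beta^{-j}=1-\frac{3}{2\beta}+\frac1{\beta(\beta-1)}<1,
\]
because $\beta>5/3$. We can therefore choose $\theta\in(1/\beta,1)$ and $c>0$, depending only on $\beta$, such that $\sum_j(\beta\theta)^{-j}a_j\le1-c$.

Induction gives $|f_k(0)|\le C\theta^kV(f)$, and \eqref{eq:renew} then gives $V(f_k)\le C\theta^kV(f)$. The case $\lambda=0$ follows by letting $\lambda\downarrow0$, since $V$ is lower semicontinuous in $L^1$.

\emph{Positivity.}
Let $h=h_{F,\lambda}$, so that $V(h)\le C$. Take a fixed partition into $N\ge2C$ equal cells. The average of the infima of $h$ over the cells is at least $1-V(h)/N$. Thus $h\ge\frac12$ on some cell.

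Suppose that $h\ge c$ on an interval $J$, and let $J'$ be an interval in the image of $J$ modulo one. From $h=Q_\lambda P_Fh$ and $\lambda\le1$, we get
\[
h\ge c\beta^{-1}\,\PP(0\le\xi_0\le|J'|/2)\qquad\text{on }J' .
\]
Under iteration, an interval grows by the factor $\beta$ until its image contains some $[0,z)$. That interval then grows until it covers $[0,1)$. For each of the finitely many cells, this gives a finite chain of intervals that does not depend on $\lambda$. Following the chain yields $h\ge\kappa(\beta)>0$.
\end{proof}

\section{Conclusion}\label{sec:end}

For noisy expanding interval maps, the four error terms in the bound of \cite{R} can be replaced by the single minimax rate $r_n$. Changes in the invariant density can be detected at the rate $\gamma_n\le r_n$, which is also optimal. Both results cover the density of the observed process and the density of the underlying noiseless map.

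The proofs use Gaussian noise, known branch endpoints and known class constants. The optimal detector also assumes that the baseline and the window share one noise level. We do not treat noise of order $n^{-(s+1)}$ or smaller, and the detection lower bound is proved only for $\nu<s+3/4$. Removing these restrictions and finding an efficiently computable pilot are natural next problems.

\end{document}
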